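# Byzantine-Robust and Communication-Optimal Distributed Learning via Greedy Random Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Byzantine-robust distributed learning methods treat compression as an additional source of noise that a robust aggregator must withstand. When a constant fraction of the workers is faulty, the resulting guarantees lose in rounds all that compression saves per round. We show that compression can replace the aggregator, and we determine the optimal amount of communication. Consider $n$ workers with smooth non-convex losses on $\mathbb R^d$, of which $f$ are Byzantine, with $f/n$ bounded away from $1/2$. Our method reaches the order-optimal accuracy with $\mathcal O(d/\sqrt{nf})$ bits per worker per gradient step, a factor $f$ below the best known bound for compressed methods. The server only sums decoded messages and keeps no per-worker state. The corrupted set may change in every round, and the adversary may know all present and future coding randomness. The proof rests on two facts: a fixed attack acts as Gaussian noise, and short messages allow few attacks. The method also accepts batch-free stochastic gradients. For full gradients in high dimension, we prove a matching lower bound that allows arbitrary encoders.

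**Index Terms.** Byzantine robustness, communication complexity, compression, distributed non-convex optimization.

## I. Introduction

A distributed learning system must cope with limited uplink bandwidth and with workers that send false information. If $f$ of $n$ workers are Byzantine and the honest gradients have heterogeneity $G$, no method can guarantee a gradient norm below order $\sqrt{f/n}\,G$ [2], [3].

Liu, Li, Yi, and Johansson [1] showed that this accuracy remains attainable with biased compressors and batch-free stochastic gradients. Let $K=L\Delta/\varepsilon^2$ be the number of steps gradient descent needs for smoothness $L$, initial gap $\Delta$, and accuracy $\varepsilon$. With $\mathrm{Top}_k$ compression, their bound for Byz-EF21-SGDM contains the term $Kd/k$. Each worker therefore uploads order $Kd$ numbers, as it would without compression.

They establish tightness by comparison with a Byzantine-free lower bound [5], which selects a worst-case compressor and does not restrict heterogeneity. This leaves open how many bits robust learning actually requires.

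Our starting point is their remark that compression helps the server reject workers who send dense vectors. A bandwidth limit constrains the adversary too. We show that, for a suitable code, this constraint supplies all the robustness that is needed.

### A. Related Works

*1) Byzantine-robust distributed learning:* Robust aggregation of momenta is developed in [2], [3], [6], and its oracle complexity is studied in [7]. Changing Byzantine identities are considered in [8]. Client subsampling [9] saves communication against a fixed Byzantine set. It offers no protection if the adversary can select its targets after seeing a sample of at most $f$ workers.

*2) Robustness under compression:* Variance-reduced methods with unbiased compressors appear in [4], [10]. The best full-gradient bound we know is that of Byz-DASHA-PAGE [4]. Later works use shared masks [11], double momentum [12], or random projections with a trusted reference gradient [13]. Binary messages are studied in [14], [15]. In locally private estimation, public randomness and short messages were already known to limit manipulation [16].

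*3) Tools used in this work:* Our filter combines centered clipping [6], a gradient-difference correction as in DASHA [18], and normalized steps [19]. The code is a greedily encoded sparse regression code [17]. Counting an adversary's transcripts is a familiar technique in interactive coding [20] and adaptive data analysis [21]. The lower bound builds on the hidden chains of [22], the smooth windows of [23], and the entropy power inequality [25].

### B. Main Contributions

*1) Less communication at the optimal accuracy:* With $B$ bits per message and full gradients, our method takes $\mathcal O(K(1+d/(B\sqrt{nf})))$ rounds. The compression term improves on [1] by a factor $\sqrt{nf}$ and on [4] by a factor $f$.

*2) Robustness to all attacks at once:* With full gradients, one random draw of the public codebooks defeats every attack simultaneously, with probability at least $1-e^{-d}$. This includes attacks that change the corrupted set in each round and are planned with all codebooks in hand.

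*3) A matching lower bound:* The rate is optimal for all encodings when workers evaluate gradients at points chosen by the server. When $G/\varepsilon$ exceeds a constant, the bound on the number of bits also holds against algorithms with local steps.

Section II states the problem, Section III presents the method, and Section IV gives the lower bound. Section V concludes, and the appendices contain the proofs.

**Table I.** Rounds needed for accuracy $\varepsilon\asymp\sqrt{f/n}\,G$ with full gradients, $1\le f\le0.49n$, and $L\Delta\gtrsim G^2$. For earlier methods we use sparsification and charge only one bit per transmitted coordinate.

| Method | Rounds | Corrupted set | Server state |
|---|---|---|---|
| Byz-EF21-SGDM [1] | $Kd/B$ | fixed | $\Theta(n)$ vectors |
| RoSDHB [11] | $Kd/B$ | fixed | $\Theta(n)$ vectors |
| Byz-DASHA-PAGE [4] | $K\big(1+\frac dB\sqrt{f/n}\big)$ | fixed | $\Theta(n)$ vectors |
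| This work (Theorem 1) | $K\big(1+\frac{d}{B\sqrt{nf}}\big)$ | changes freely | 2 vectors |
| Lower bound (Theorem 2) | $K\big(1+\frac{d}{B\sqrt{nf}}\big)$ | fixed | unrestricted |

## II. Problem Statement and Preliminaries

A server communicates with $n$ workers in synchronous rounds. A fixed, unknown set $\mathcal H$ of $h\ge n-f$ workers is honest, where $f<n/2$. Worker $i\in\mathcal H$ has loss $\mathcal L_i(x)=\mathbb E_{\xi\sim\mathcal D_i}\ell(x,\xi)$. The objective is
$$\mathcal L_{\mathcal H}(x)=\frac1h\sum_{i\in\mathcal H}\mathcal L_i(x).$$
In each round the server broadcasts a message, and each worker uploads $B$ bits. All parties can read public randomness that is independent of the losses and samples.

**Definition 1 (Attack).** In every round, an attack selects at most $f$ workers, including all those outside $\mathcal H$, and replaces their messages arbitrarily. Its choices may depend on the losses, all samples drawn so far, and the entire public randomness, including that of future rounds. The other messages are called *intact*. Honest workers retain their local states.

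The case $h=n-f$ is the model of [1]. For $h=n$, the corrupted set is unrestricted from round to round.

As in the complexity statements of [1], we seek $\hat x$ with $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat x)\|\le\varepsilon$. We write $T$ for the number of rounds.

*a) Greedy random coding:* Fix integers $k,M,J$ and a radius $\tau>0$. Let $\mu$ be the expected maximum of $M$ independent standard normal variables. Each worker has, for each round, an independent public codebook
$$u_{j,l}\sim\mathcal N(0,I_d),\qquad j\in[k],\ l\in[M],$$
whose entries are also independent.

**Definition 2 (Encoder and decoder).** A vector $y$ is encoded by the indices and the level
$$l_j=\arg\max_{l\in[M]}\langle u_{j,l},y\rangle\quad(j\in[k]),\qquad q=\big\lfloor J\min\{\|y\|/\tau,3\}\big\rfloor .$$
A message $(l_1,\dots,l_k,q)$ is decoded as
$$D=\frac{r}{k\mu}\sum_{j=1}^k u_{j,l_j},\qquad r=\tau\min\{q/J,1\}.$$
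The message is *saturated* if $q=3J$.

There are $(3J+1)M^k$ messages. A missing or malformed upload is read as a fixed default message.

*b) Why greedy selection matters:* Each index is a $\mathrm{Top}_1$ choice among random projections. An attacker who wants to push the server along a fixed direction can do no better than encode that direction honestly with $r=\tau$. An honest worker can therefore push as hard as an attacker, which is why an honest majority suffices.

## III. Communication-Optimal and Byzantine-Robust Distributed Learning

### A. Algorithm description

Honest workers maintain Polyak momenta $v_i^{(t)}$. The server maintains a single estimate $g^{(t)}$ of their average.

**Algorithm 1: Greedy coded momentum filter**

*Input:* $x^{(0)}$, step size $\gamma$, momentum coefficient $\eta$, filter gain $a$, and number of model updates $N$.

*Initialization:* $g^{(0)}=0$ and $v_i^{(0)}=0$.

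For $t=0,1,\dots$, until $N$ rounds have been active:

1. The server broadcasts $x^{(t)}$ and $g^{(t)}$.
2. Each honest worker draws one sample and sets $v_i^{(t+1)}=(1-\eta)v_i^{(t)}+\eta\nabla\ell(x^{(t)},\xi_i^{(t)})$.
3. It uploads the encoding of $y_i^{(t)}=v_i^{(t)}-g^{(t)}+a^{-1}(v_i^{(t+1)}-v_i^{(t)})$.
4. The server decodes all messages and sets $g^{(t+1)}=g^{(t)}+\frac an\sum_{i=1}^nD_i^{(t)}$.
5. If at most $n/2$ messages are saturated, the round is *active* and $x^{(t+1)}=x^{(t)}-\gamma g^{(t)}/\|g^{(t)}\|$, with $0/0=0$. Otherwise the round is *idle* and $x^{(t+1)}=x^{(t)}$.

*Output:* $\hat x=x^{(t)}$ for a uniformly random active round $t$, drawn after the run.

Step 4 is a plain sum. Workers encode their deviation from the server's actual estimate, so later rounds correct the damage done by earlier corruptions. Step 5 pauses the model when the estimate is far off. No uncompressed upload is ever needed.

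### B. Rate of convergence

**Assumption 1 (Smoothness).** For all $x,x'$,
$$\frac1h\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(x)-\nabla\mathcal L_i(x')\|^2\le L^2\|x-x'\|^2 .$$
Moreover, $\mathcal L_{\mathcal H}(x^{(0)})-\inf\mathcal L_{\mathcal H}\le\Delta$.

**Assumption 2 (Bounded heterogeneity).** For all $x$, $\frac1h\sum_{i\in\mathcal H}\|\nabla\mathcal L_i(x)-\nabla\mathcal L_{\mathcal H}(x)\|^2\le G^2$.

**Assumption 3 (Bounded variance).** Samples are independent across workers and rounds. Stochastic gradients are unbiased and have variance at most $\sigma^2$.

These follow from the assumptions of [1], with $L$ the quadratic mean of the local smoothness constants. Recall that $K=L\Delta/\varepsilon^2$.

**Theorem 1.** *For every $\beta\in(0,1/4]$ there is a constant $C$ with the following property. Let Assumptions 1–3 hold, and let $\nu,\varepsilon>0$ satisfy*
$$\frac fn\le\nu\le\frac12-\beta,\qquad \varepsilon\ge C\sqrt\nu\,G,\qquad B\ge C\log\frac1\nu .$$
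*With the parameters of Appendix A, Algorithm 1 uses $B$-bit messages. Under every attack, $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat x)\|\le\varepsilon$ and*
$$\mathbb ET\le C\Big(K+\frac1\nu\Big)\left[1+\Big(\nu+\frac1n\Big)\frac{\sigma^2}{\varepsilon^2}+\frac{d}{nB\sqrt\nu}\Big(1+\frac\sigma\varepsilon\Big)\right].\tag{1}$$
*If $\sigma=0$, then with probability at least $1-e^{-d}$ over the codebooks, the following holds for all attacks simultaneously: $T$ is at most the right side of (1), and the average of $\|\nabla\mathcal L_{\mathcal H}(x^{(t)})\|$ over the active rounds is at most $\varepsilon$.*

The main difficulty is that the adversary can steer the iterates so that honest gradients correlate with future codebooks. The usual unbiasedness argument then fails. We instead fix all corrupted messages in advance, which turns them into Gaussian noise, and pay for the number of ways to fix them. The adversary owns a fraction $\nu$ of the bits, and this payment has exactly the order $\sqrt\nu\,G$ of the unavoidable error.

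For full gradients, take $\nu=\min\{\frac12-\beta,\ \varepsilon^2/(CG)^2\}$.

**Corollary 1.** *Let $\sigma=0$, $f\le(\frac12-\beta)n$, $\varepsilon\ge C\sqrt{f/n}\,G$, and $L\Delta\ge G^2+\varepsilon^2$. If $B$ is at least a sufficiently large multiple of $\log(2+G/\varepsilon)$, then accuracy $\varepsilon$ is reached in*
$$\mathcal O\left(K\Big[1+\frac d{nB}\Big(1+\frac G\varepsilon\Big)\Big]\right)\tag{2}$$
*expected rounds. For $\varepsilon\asymp\sqrt{f/n}\,G$, this is $\mathcal O(K(1+d/(B\sqrt{nf})))$.*

**Remark 1 (Stochastic gradients).** Suppose the Byzantine set is fixed, $f\ge1$, and $K\ge n/f$. Put $\nu=f/n$ and $\omega=d/(B\sqrt{nf})$. Spread each round of Algorithm 1 over $s$ physical rounds, each with one sample and $B$ bits. This replaces $(B,\sigma^2)$ by $(sB,\sigma^2/s)$. For $s=1+\lfloor(\omega\sigma/\varepsilon)^{2/3}\rfloor$, the expected number of physical rounds is
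$$\mathcal O\left(K\Big[1+\omega+\Big(\frac{\omega\sigma}{\varepsilon}\Big)^{2/3}+\frac{f\sigma^2}{n\varepsilon^2}\Big]\right)\subseteq\mathcal O\left(K\Big[1+\frac d{Bf}+\frac{f\sigma^2}{n\varepsilon^2}\Big]\right),$$
where the inclusion follows from Young's inequality. The leading noise term equals that of [1], and the compression term is at least $f$ times smaller.

## IV. A Matching Lower Bound

We now allow arbitrary randomized algorithms with unrestricted memory and broadcasts. In each round, every worker evaluates its loss and exact gradient at up to $Q$ adaptively chosen points, and then uploads any $B$ bits.

An algorithm is *server-driven* if the broadcasts determine the evaluation points. All methods in Table I are server-driven.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let*
$$G\le\sqrt n\,\varepsilon,\qquad K\ge C(1+G/\varepsilon),\qquad d\ge CK\log(ndQ).$$
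*Suppose an algorithm guarantees $\mathbb E\|\nabla\mathcal L_{\mathcal H}(\hat x)\|\le\varepsilon$ whenever Assumptions 1 and 2 hold and every $\mathcal L_i$ is $L$-smooth.*

*(a) If $G\ge C\varepsilon$, then on some such instance $\mathbb ET\ge cK\dfrac d{nB}\dfrac G\varepsilon$.*

*(b) If the algorithm is server-driven, then on some such instance $\mathbb ET\ge cK\Big[1+\dfrac d{nB}\Big(1+\dfrac G\varepsilon\Big)\Big]$.*

*Both statements hold even if the Byzantine workers send a constant message.*

For $f\ge1$, the condition $G\le\sqrt n\,\varepsilon$ holds at every accuracy covered by Corollary 1. Hence (2) is tight for server-driven algorithms whenever both results apply. At the order-optimal accuracy, and for $B\le d/\sqrt{nf}$, the optimal total upload per worker is
$$\Theta\left(\frac{d}{\sqrt{nf}}\cdot\frac{L\Delta}{\varepsilon^2}\right)\ \text{bits}.$$
The lower bound uses no active attack. Thus, in this range, the adversary of Definition 1 increases the communication cost by only a constant factor.

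## V. Conclusion

A greedy random code lets a summing server reach the order-optimal Byzantine accuracy with order-optimal communication, even when the adversary knows the code in advance.

The accuracy is optimal up to a factor depending on $\beta$, and we do not claim that the noise terms in (1) are optimal. Dense Gaussian codebooks also cost $\mathcal O(Bd)$ arithmetic operations per message. Obtaining the same guarantee with fast structured codes remains open.

## Appendix A: Proof of Theorem 1

In this appendix, $c$ and $C$ denote positive constants that depend only on $\beta$. Put $b=\beta/8$.

Let $\mu_M$ be the expected maximum of $M$ standard normal variables. Since $\mu_M/\sqrt{2\ln M}\to1$, we can fix an integer $M_0\ge1/b$ and a multiple $M$ of $M_0$ such that $\mu=\mu_M$ satisfies
$$\mu\ge1,\qquad\mu_{M/M_0}\ge(1-b)\mu,\qquad2\ln M\le(1+b)\mu^2.\tag{3}$$
Let $J=\lceil1/\nu\rceil$, and let $k$ be the largest integer with $(3J+1)M^k\le2^B$. The condition on $B$ ensures
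$$W:=nk\mu^2\ge\max\{1,cnB\},\qquad 1+\ln(5/\nu^2)\le bk\mu^2/2.\tag{4}$$
For constants $C_1,C_2$ chosen below, set $\rho=\varepsilon/C_2$ and
$$a=b^2\min\Big\{1,\frac{\nu W}d\Big\},\qquad\tau=\frac{C_1\rho}\nu,\qquad\eta=\min\Big\{1,\ \frac{a\rho}{\sqrt\nu(\sigma+\rho)},\ \frac{\rho^2}{(\nu+1/n)\sigma^2}\Big\},$$
$$\gamma=\frac{\eta\rho}L,\qquad N=\Big\lceil\frac1\eta\Big(\frac{L\Delta}{\rho^2}+\frac1\nu\Big)\Big\rceil .$$
The condition on $\varepsilon$ gives $G^2\le\rho^2/\nu$.

Bars denote averages over $\mathcal H$. Define
$$e_t=g^{(t)}-\bar v^{(t)},\qquad w_i^{(t)}=v_i^{(t)}-\bar v^{(t)}+\frac{v_i^{(t+1)}-v_i^{(t)}}a,\qquad S_t^2=\frac1h\sum_{i\in\mathcal H}\|w_i^{(t)}\|^2 .$$
With $Z_t=\frac1n\sum_iD_i^{(t)}$, we have
$$y_i^{(t)}=w_i^{(t)}-e_t,\qquad e_{t+1}=e_t+a(Z_t-\bar w^{(t)}),\qquad e_0=0.\tag{5}$$

### A. Key lemmas

A *script* is a fixed sequence that specifies the corrupted set and the replacement messages of every round. Every execution under an attack coincides with the execution under some script.

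In Lemmas 1 and 2, we fix a script, all samples, and the codebooks of the rounds before $t$. Then $e_t$, the vectors $w_i^{(t)}$, and the decoded radii $r_i$ are deterministic. Expectations are over the codebooks of round $t$, and we drop the index $t$.

We use Gaussian concentration [24, Thm. 5.5]: an $s$-Lipschitz real function $F$ of a standard Gaussian vector satisfies
$$\mathbb E\exp(\lambda(F-\mathbb EF))\le\exp(\lambda^2s^2/2)\qquad(\lambda\in\mathbb R).\tag{6}$$
In particular, its variance is at most $s^2$.

**Lemma 1 (Decoding noise).** *Let $\Gamma$ be the maximum of $M$ standard normal variables. Put $P=\frac1n\sum_ir_i^2$, $s^2=P/W$, and $\zeta=Z-\mathbb EZ$.*

1. *The $nk$ selected codewords are independent. A corrupted one is standard Gaussian. An intact one with $y_i\ne0$ is distributed as $\Gamma y_i/\|y_i\|$ plus an independent standard Gaussian vector in $y_i^\perp$.*
2. *$Z$ is distributed as an $s$-Lipschitz function of a standard Gaussian vector. Moreover, $\mathbb E\|\zeta\|^2\le ds^2$, and $\mathbb E\exp(\lambda\|\zeta\|^2)\le\exp(2\lambda s^2d)$ for $0\le\lambda s^2\le1/4$.*
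3. *For $\lambda\ge0$, $\ \ln\mathbb E\exp(-\lambda\Gamma)\le-(1-b)\lambda\mu+b\lambda^2/2$.*

*Proof.* The script fixes the corrupted indices. An intact index depends only on the components along $y_i$, which are independent of the orthogonal components. This proves the first claim.

Each of these distributions is a 1-Lipschitz image of a standard Gaussian vector. The squared coefficients of the codewords in $Z$ sum to $s^2$, so Cauchy–Schwarz gives the Lipschitz bound. Applying (6) to each coordinate bounds $\mathbb E\|\zeta\|^2$. For an independent $u\sim\mathcal N(0,I_d)$, (6) also gives
$$\mathbb E\exp(\lambda\|\zeta\|^2)=\mathbb E\exp(\sqrt{2\lambda}\langle u,\zeta\rangle)\le\mathbb E\exp(\lambda s^2\|u\|^2)=(1-2\lambda s^2)^{-d/2}\le\exp(2\lambda s^2d).$$

Finally, split the $M$ variables into $M_0$ equal groups. The average of the group maxima is at most $\Gamma$, has mean $\mu_{M/M_0}$, and is $M_0^{-1/2}$-Lipschitz. The third claim follows from (3) and (6). ∎

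Define
$$\phi(e)=\sqrt{\|e\|^2+(b\nu\tau)^2},\qquad X_t=\frac{\phi(e_{t+1})-\phi(e_t)}a,\qquad\theta=\frac W\tau,\qquad\Lambda_t=\frac1\theta\ln\mathbb E\exp(\theta X_t).$$
The function $\phi$ is 1-Lipschitz.

**Lemma 2 (One-round drift).** *Let $m=\min\{\|e\|,\tau\}$. Then*
$$\Lambda\le-\frac m8+4\nu\tau+\frac{13S^2}\tau.\tag{7}$$
*If $\|e\|\ge2\tau$ and $S\le b^2\tau$, then also*
$$\Lambda\le\Big(-1+\frac32\nu+6b\Big)\tau.\tag{8}$$

*Proof of (7).* Let $\operatorname{clip}$ be the projection onto the centered ball of radius $\tau$. An intact decoded message has mean within $\tau/J\le\nu\tau$ of $\operatorname{clip}(y_i)$. A corrupted one has mean zero. At least $(1-\nu)n$ messages are intact, so
$$\Big\|\mathbb EZ-\frac1h\sum_{i\in\mathcal H}\operatorname{clip}(w_i-e)\Big\|\le2\nu\tau .$$
The vector $\operatorname{clip}(w_i-e)+\operatorname{clip}(e)-w_i$ has norm at most $2\|w_i\|$, and it vanishes if $\|w_i\|+\|e\|\le\tau$. Its norm is therefore at most
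$$\frac{2\|w_i\|(\|w_i\|+m)}\tau\le\frac m8+\frac{10\|w_i\|^2}\tau .$$
Put $e^\circ=e-a\operatorname{clip}(e)$. By (5), the next error is $e^\circ+a\zeta+a\psi$ for a deterministic $\psi$ with
$$\|\psi\|\le m/8+2\nu\tau+10S^2/\tau .$$

We have $\|e^\circ\|=\|e\|-am\ge m/2$. The radial derivative of $\phi$ at radius $z$ is at least $1-b\nu\tau/z$. Hence $\phi(e^\circ)\le\phi(e)-am+a\nu\tau$. Jensen's inequality and $ad\le b^2\nu W$ give
$$\mathbb E\phi(e^\circ+a\zeta)\le\sqrt{\phi(e^\circ)^2+a^2ds^2}\le\phi(e^\circ)+\frac{a^2dP}{2Wb\nu\tau}\le\phi(e^\circ)+\frac{abP}{2\tau}.$$
By Lemma 1 and (6), $\Lambda\le\mathbb EX+\theta s^2/2=\mathbb EX+P/(2\tau)$. Thus
$$\Lambda\le-\frac78m+3\nu\tau+\frac{10S^2}\tau+\frac{(1+b)P}{2\tau}.$$
Intact radii satisfy $r_i\le m+\|w_i\|$, and all radii are at most $\tau$. Therefore $P\le\nu\tau^2+\frac54m^2+5S^2$. Using $m\le\tau$ and $(1+b)/2\le3/5$ yields (7).

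*Proof of (8).* Put $p=e/\phi(e)$. By concavity of the square root,
$$X\le\langle p,Z\rangle+\|\bar w\|+\frac{a\|Z\|^2}{2\phi(e)}.$$
Since $\phi(e)\ge2\tau$, $\|\bar w\|\le S$, and $\|\mathbb EZ\|\le\tau$, it follows that
$$\theta X\le\theta\langle p,Z\rangle+W\Big(b^2+\frac a2\Big)+\frac{aW}{2\tau^2}\|\zeta\|^2 .$$
Apply Hölder's inequality with exponents $\kappa=1/(1-b)$ and $1/b$. As $s^2\le\tau^2/W$, Lemma 1 shows that the quadratic term contributes at most $ad\le b^2W$ to $\theta\Lambda$.

The linear term contributes the sum, over all selected codewords $u$, of
$$\kappa^{-1}\ln\mathbb E\exp\big(\kappa\mu(r_i/\tau)\langle p,u\rangle\big).$$
We bound these summands in three cases.

- A corrupted codeword contributes at most $\kappa\mu^2/2\le(\frac12+b)\mu^2$.
- Any intact codeword contributes at most $\mu^2+\kappa\mu^2/2\le2\mu^2$.
- Suppose the message is intact and $\|w_i\|\le b\tau$. Then $r_i=\tau$ and $\big\|p+y_i/\|y_i\|\big\|\le2b$. Thus the component of $p$ along $y_i$ lies in $[-1,-1+2b]$, and its orthogonal component has norm at most $2b$. By Lemma 1, the codeword contributes at most
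$$\big[-(1-b)(1-2b)+\kappa b/2+2\kappa b^2\big]\mu^2\le-(1-4b)\mu^2 .$$

At most $\nu n$ messages are corrupted, and at most $b^2n$ honest workers have $\|w_i\|>b\tau$. The linear contribution is therefore at most $W(-1+\frac32\nu+5b)$. The other contributions total at most $\frac52b^2W\le bW$. Dividing by $\theta$ proves (8). ∎

**Lemma 3 (Accumulated error under all attacks).** *There are a constant $C_0$ and a random variable $\Xi\ge0$, depending only on the codebooks and samples, such that $\Pr(\Xi>z)\le\exp(-z)$ and the following holds. For every script and horizon $R$, if $I_R$ of the first $R$ rounds are idle, then*
$$\sum_{t<R,\ \mathrm{active}}\|e_t\|+\tau I_R\le C_0\Big(\nu\tau(R-I_R)+\frac1\tau\sum_{t<R}S_t^2+\frac{\tau\Xi}W\Big).\tag{9}$$

*Proof.* Continue the algorithm indefinitely, and condition on all samples. Let $A$ be the number of choices available to a script in one round. We have $\sum_{j\le\nu n}\binom nj\le\exp(\nu n(1+\ln(1/\nu)))$ and $3J+1\le5/\nu$. By (3) and (4),
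$$\ln A\le\nu n\big(k\ln M+1+\ln(5/\nu^2)\big)\le\big(\tfrac12+b\big)\nu W.\tag{10}$$

For each fixed script, $\exp\big(\theta\sum_{t<R}(X_t-\Lambda_t)\big)$ is a mean-one martingale with respect to the codebooks. Its average $Y_R$ over all $A^R$ scripts of length $R$ is also a mean-one martingale, because every script has exactly $A$ one-round extensions. Put $\Xi=\ln\sup_RY_R$. The maximal inequality for nonnegative martingales gives the stated tail bound.

Each term in this average is at most $A^R\exp(\Xi)$. Also, $\sum_{t<R}X_t\ge0$ because $e_0=0$ minimizes $\phi$. Hence, for every script and every $R$,
$$\sum_{t<R}U_t\le\frac{\tau\Xi}W,\qquad\text{where }U_t=-\Lambda_t-\frac{\ln A}\theta.\tag{11}$$
By (7) and (10), every round satisfies
$$U_t\ge\tfrac18\min\{\|e_t\|,\tau\}-5\nu\tau-13S_t^2/\tau.\tag{12}$$

In an active round, at least $\beta n$ intact messages are unsaturated. One of their senders has $\|w_i^{(t)}\|\le S_t/\sqrt\beta$, so (5) gives $\|e_t\|\le3\tau+S_t/\sqrt\beta$. It follows that $\|e_t\|\le4\min\{\|e_t\|,\tau\}+S_t^2/(\beta\tau)$, and (12) yields
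$$U_t\ge\|e_t\|/32-5\nu\tau-CS_t^2/\tau .$$

In an idle round, the same argument applied to saturated messages gives $\|e_t\|\ge3\tau-S_t/\sqrt\beta$. If $S_t\le b^2\tau$, then (8) applies, and with (10) it gives
$$U_t\ge(1-2\nu-7b)\tau\ge\beta\tau .$$
If $S_t>b^2\tau$, then $\tau\le S_t^2/(b^4\tau)$, and (12) gives $U_t\ge\beta\tau-CS_t^2/\tau$.

Substituting these bounds into (11) proves (9). ∎

We now return to the execution under an attack.

**Lemma 4 (Accumulated momentum deviation).** *Let $\delta_i^{(t)}=v_i^{(t)}-\nabla\mathcal L_i(x^{(t)})$, and let $R=\min\{T,R_0\}$ for a fixed integer $R_0$. Then*
$$\mathbb E\sum_{t<R}S_t^2\le\frac{24\rho^2}\nu(N+\mathbb ER),\qquad\mathbb E\sum_{t<R}\|\bar\delta^{(t)}\|^2\le6\rho^2(N+\mathbb ER).\tag{13}$$
*If $\sigma=0$, both bounds hold without expectations for every script.*

*Proof.* Let $\mathbb E_t$ condition on all codebooks, the attack's own randomness, and the samples of rounds before $t$. These determine $x^{(t)}$, the vectors $v_i^{(t)}$, and the event $\{t<R\}$. The gradient noises $n_i^{(t)}$ are conditionally independent and centered, and
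$$\delta_i^{(t+1)}=\big[(1-\eta)\delta_i^{(t)}+\eta n_i^{(t)}\big]+\big[\nabla\mathcal L_i(x^{(t)})-\nabla\mathcal L_i(x^{(t+1)})\big].$$
The second bracket has root mean square at most $L\gamma=\eta\rho$ over $\mathcal H$.

Put $V_t=\frac1h\sum_i\|\delta_i^{(t)}\|^2$. Young's inequality with weights $1+\eta$ and $1+1/\eta$ gives
$$\mathbb E_tV_{t+1}\le(1-\eta)V_t+2\eta(\eta\sigma^2+\rho^2).$$
Smoothness implies $\|\nabla\mathcal L_{\mathcal H}(x^{(0)})\|^2\le2L\Delta$, so $V_0\le2L\Delta+G^2\le2\eta\rho^2N$. Summing up to the bounded stopping time $R$,
$$\mathbb E\sum_{t<R}V_t\le2\rho^2N+2(\eta\sigma^2+\rho^2)\mathbb ER.\tag{14}$$
The same argument applies to $\|\bar\delta^{(t)}\|^2$, with $\sigma^2/h$ in place of $\sigma^2$. Since $\eta\sigma^2/h\le2\rho^2$, this proves the second bound in (13).

For the first bound, write
$$w_i^{(t)}=\big(\nabla\mathcal L_i-\nabla\mathcal L_{\mathcal H}\big)(x^{(t)})+\big(\delta_i^{(t)}-\bar\delta^{(t)}\big)+\frac\eta a\big(n_i^{(t)}-\delta_i^{(t)}\big).$$
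Thus $\mathbb E_tS_t^2\le3G^2+3V_t+3(\eta/a)^2(\sigma^2+V_t)$. Each of $G^2$, $\eta\sigma^2$, and $(\eta/a)^2(\sigma^2+\rho^2)$ is at most $\rho^2/\nu$. Combining this with (14) proves the claim.

For $\sigma=0$, every inequality above holds pathwise. ∎

### B. Proof of Theorem 1

Choose $C_1^2=24C_0$. Take expectations in (9) at $R=\min\{T,R_0\}$, and use (13), $R\le N+I_R$, and $\mathbb E\Xi\le1$.

The coefficient of $\mathbb EI_R$ on the right is $24C_0\rho^2/(\nu\tau)=\nu\tau\le\tau/2$, so this term can be moved to the left. Also, $\tau/W\le\nu\tau N$. We obtain
$$\mathbb E\sum_{t<R,\ \mathrm{active}}\|e_t\|+\frac\tau2\mathbb EI_R\le C\rho N.\tag{15}$$
Letting $R_0\to\infty$ gives $\mathbb ET\le CN$ and extends (13) and (15) to $R=T$.

For all vectors $z,g$, we have $\langle z,g/\|g\|\rangle\ge\|z\|-2\|g-z\|$. Since $g^{(t)}-\nabla\mathcal L_{\mathcal H}(x^{(t)})=e_t+\bar\delta^{(t)}$, smoothness and summation over the $N$ active rounds give
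$$\sum_{\mathrm{active}}\|\nabla\mathcal L_{\mathcal H}(x^{(t)})\|\le\frac\Delta\gamma+\frac{NL\gamma}2+2\sum_{\mathrm{active}}\big(\|e_t\|+\|\bar\delta^{(t)}\|\big).$$
Each of the first two terms is at most $\rho N$. By (13), (15), and $\|\bar\delta\|\le\rho+\|\bar\delta\|^2/\rho$, the right side has expectation at most $C\rho N$. This constant does not depend on $C_2$, so a sufficiently large $C_2$ gives accuracy $\varepsilon$.

The parameter choices imply
$$\frac1\eta\le1+\Big(\nu+\frac1n\Big)\frac{\sigma^2}{\rho^2}+\frac1{b^2}\Big(\sqrt\nu+\frac d{W\sqrt\nu}\Big)\Big(1+\frac\sigma\rho\Big).$$
Together with (4) and $\sqrt\nu\,\sigma/\rho\le1+\nu\sigma^2/\rho^2$, this proves (1).

If $\sigma=0$, the same calculation holds for every script on the event $\Xi\le\nu WN$. Since $\nu WN\ge W/\eta\ge W\sqrt\nu/a\ge d$, this event has probability at least $1-e^{-d}$. ∎

## Appendix B: Proof of Theorem 2

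Notation introduced in this appendix is local to it, and all constants are absolute. Translate so that $x^{(0)}=0$.

The instance consists of $N$ consecutive stages. To pass a stage, the algorithm must find a direction well correlated with a sum of $m$ privately held vectors. We show that this costs order $md$ bits.

**Hidden directions.** Let $1\le m\le h$ and $N\le d/4$. Split $\mathcal H$ into $m$ groups of sizes $h_j\ge h/(2m)$. For $t=1,\dots,N$, proceed as follows.

1. Let $E_t$ be the orthogonal complement of $\{u_s,u_s':s<t\}$, with dimension $d_t\ge d/2$ and orthogonal projection $P_t$.
2. Draw independent Gaussian vectors $\xi_{j,t}\sim\mathcal N(0,P_t/d_t)$ for $j\in[m]$.
3. Set $\Sigma_t=m^{-1/2}\sum_j\xi_{j,t}$ and $u_t=\Sigma_t/\|\Sigma_t\|$.
4. Draw a uniformly random unit vector $u_t'\in E_t\cap u_t^\perp$.

For worker $i$ in group $j$, let $z_{i,t}=h\xi_{j,t}/(h_j\sqrt m)$. The honest average of the $z_{i,t}$ is $\Sigma_t$.

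For a small constant $c_0\le1/2$, call the instance *regular* if $\|\xi_{j,t}\|\le2$ and $\big|\|\Sigma_t\|-1\big|\le c_0$ for all $j,t$. By Gaussian concentration, regularity fails with probability at most $CmN\exp(-cd)$.

**The losses.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and is nonincreasing on $[0,\infty)$. Define
$$\Phi(y)=\int_{-\infty}^y\chi,\qquad\Psi(y)=\mathbf 1_{y>0}\,(1-\chi(2y)),\qquad\omega(y)=(1-\chi(4y))^2 .$$
Write $p_t=\langle u_t,x\rangle$, $q_t=\langle u_t',x\rangle$, and $q_0=1$. For a large constant $A$, put
$$H_t=\Phi(p_t)+\Psi(p_t)\Phi(q_t),\qquad\chi_t=\chi\Big(\frac{\|P_tx\|}A\Big),\qquad\Theta_t=\Psi(q_{t-1})\,\chi\Big(2\sum_{s\ge t}\omega(q_s)\Big).$$
The three components of a loss are
$$F^{\mathrm{chain}}=-\sum_t\Psi(q_{t-1})H_t,\qquad F^{\mathrm{lock}}=\sum_t\Theta_t(1-\chi_t)\big(H_t-\Phi(0)\big),$$
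$$F_i^{\mathrm{mask}}=\sum_t\Theta_t\,\chi_t\,\chi(4p_t)\,\langle u_t-z_{i,t},x\rangle .$$
The lock prevents a long query vector from exploiting a weak correlation with $u_t$. The mask replaces $u_t$ by the worker's private share. With $\varrho=C\sqrt N$ for a sufficiently large $C$, set
$$F_i(x)=\chi(\|x\|/\varrho)\big(F^{\mathrm{chain}}+F^{\mathrm{lock}}+F_i^{\mathrm{mask}}\big)+\tfrac14\|x\|^2,$$
and let $F$ be the honest average.

### A. Key lemmas

**Lemma 5 (Geometry).** *The constants can be chosen so that, for some $C_*\ge1$, every regular instance has the following properties.*

1. *Each $F_i$ is $C_*\sqrt m$-smooth, and $F(0)-\inf F\le C_*N$.*
2. *The heterogeneity is at most $C_*\sqrt m$, and it is zero if $m=1$.*
3. *If $q_N<1$ or $\|x\|\ge\varrho$, then $\|\nabla F(x)\|\ge1/4$.*

*Proof.* The hidden directions are orthonormal. Thus $F^{\mathrm{chain}}$ has value $\mathcal O(N)$, gradient norm $\mathcal O(\sqrt N)$, and a banded Hessian of norm $\mathcal O(1)$.

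On the support of $\Theta_t$, we have $\sum_{s\ge t}\omega(q_s)\le1$. Since $(\omega')^2\le C\omega$, the first two derivatives of $\Theta_t$ are bounded by a constant.

Moreover, $\Theta_t\Theta_{t'}\equiv0$ for $t<t'$, because $\Psi(q_{t'-1})>0$ implies $\omega(q_{t'-1})=1$. Two smooth functions with zero product cannot both have a nonzero Taylor series at the same point. Hence at most one summand of the lock, and at most one summand of each mask, contributes at any point.

It follows that the lock and its first two derivatives are $\mathcal O(1)$, uniformly in $A\ge1$. On the support of $\chi_t$,
$$|\langle u_t-z_{i,t},x\rangle|\le2A\|u_t-z_{i,t}\|\le10A\sqrt m .$$
For fixed $A$, each mask and its first two derivatives are therefore $\mathcal O(\sqrt m)$. For the average mask they are $\mathcal O(c_0)$, since $\|u_t-\Sigma_t\|\le c_0$. The product rule and $\varrho\ge\sqrt N$ now give the first two claims.

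For the third claim, choose $c_0$ so that the average mask changes $\nabla F$ by at most $1/4$. It suffices to prove a lower bound of $1/2$ without the mask. If $\|x\|\ge\varrho$, the gradient norm is at least $\varrho/2-\mathcal O(\sqrt N)\ge1$. Now let $\|x\|<\varrho$.

Suppose lock summand $t$ has a nonzero gradient. Then $\|P_tx\|\ge A$, and $|q_s|\le1/2$ for all $s\ge t$. Only stage $t$ of the chain contributes to the gradient's projection onto $E_t$. That projection therefore has norm at least $A/2-\mathcal O(1)\ge1$.

Otherwise the gradient is $\nabla F^{\mathrm{chain}}+x/2$. Let $y$ be the first entry of $p_1,q_1,\dots,p_N,q_N$ that is less than 1. Every term of the chain is nonincreasing in each coordinate, and all preceding gates $\Psi$ equal 1. The derivative in this coordinate is at most $-\chi(y)+y/2\le-1/2$. ∎

Say that $x$ *opens* stage $t$ if $|p_t|\ge1/4$ and $\|P_tx\|\le2A$.

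**Lemma 6 (Hidden information).** *There is a smooth function $F_i^{[t]}$, determined by the variables of the stages before $t$ and by $z_{i,t}$, that agrees with $F_i$ near $x$ in each of the following cases:*

- *$\|x\|>2\varrho$;*
- *$x$ does not open stage $t$, and $|q_s|<1/4$ for all $s\ge t$.*

*Proof.* In the second case, all terms of later stages vanish near $x$. The terms $\omega(q_s)$ with $s\ge t$ also vanish in every $\Theta_{t'}$.

Furthermore, near $x$ we have either $\chi_t=0$ or $|p_t|<1/4$. In the latter case $H_t=\Phi(0)+p_t$. Either way, the chain, lock, and mask terms of stage $t$ sum to
$$-\Psi(q_{t-1})\big[\Phi(0)+\chi_t\langle z_{i,t},x\rangle\big].$$
Define $F_i^{[t]}$ by making these substitutions for all $x$, keeping the outer cutoff and the quadratic term. This also covers the first case. ∎

Fix the algorithm's random coins, and order the evaluations within each round by worker. Treat the output as a final query.

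Define a *simulated run* that starts in stage 1. If a query opens the current stage, advance to the next stage and test the same query again. Otherwise answer it using $F_i^{[t]}$, where $t$ is the current stage. Stop if stage $N$ is opened.

For a small constant $c_1$, let
$$r=\lfloor c_1md/(nB)\rfloor .$$
Truncate the run after $N(r+1)/4$ rounds, so that it makes at most $Q'=nd^2Q$ queries. Call a stage *cheap* if it is opened after at most $r$ rounds of uploads within that stage.

**Lemma 7 (Cost of a stage).** *Suppose $d\ge C\log(ndQ)$. Suppose also that the algorithm is server-driven or that $m\ge m_0$, for a sufficiently large constant $m_0$. For each $t$, the probability that the instance is regular and stage $t$ is cheap is at most $0.03$.*

*Proof.* Condition on the variables of all earlier stages, and omit the index $t$. Consider the continuation that keeps answering with $F_i^{[t]}$ and stops just before its $(r+1)$-st round of uploads. It agrees with the simulated run until the stage is opened.

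This continuation is a deterministic communication protocol in which group $j$ holds $\xi_j$. Its uplink transcript $\Pi$ has at most $c_1md$ bits. The inputs producing any given transcript form a product set, so the $\xi_j$ remain independent given $\Pi$.

The entropy power inequality [25] implies
$$\mathsf h\Big(m^{-1/2}\sum_jY_j\Big)\ge\frac1m\sum_j\mathsf h(Y_j)$$
for independent vectors with bounded densities and finite second moments, where $\mathsf h$ denotes differential entropy. Apply this conditionally on $\Pi$. Since $\Sigma$ and each $\xi_j$ have the same unconditional law, we obtain, in nats,
$$I(\Sigma;\Pi)\le\frac1m\sum_jI(\xi_j;\Pi)\le\frac{H(\Pi)}m\le c_1d.\tag{16}$$

Put $c_2=1/(64A)$. Let $\mathcal V$ be any list of at most $100m^2Q'$ unit vectors generated from $\Pi$ and independent randomness. Let $\mathcal E$ be the event that $|\langle v,\Sigma\rangle|\ge c_2$ for some $v\in\mathcal V$. If $\mathcal V$ and $\Sigma$ were independent, this event would have probability at most
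$$\pi=200m^2Q'\exp(-c_2^2d/4).$$
Data processing for relative entropy and (16) give $\Pr(\mathcal E)\ln(1/\pi)\le c_1d+\ln2$. For small $c_1$, this implies
$$\Pr(\mathcal E)\le0.01.\tag{17}$$

Associate with each query $x$ having $Px\ne0$ the direction $v=Px/\|Px\|$. On a regular instance, an opening query satisfies $|\langle v,\Sigma\rangle|\ge4c_2$. For a server-driven algorithm, $\Pi$ determines all queries, so (17) finishes the proof.

In the general case, the queries of group $j$ are determined by $(\Pi,\xi_j)$. Assign the output query to group 1, and put $\Sigma_{-j}=\Sigma-\xi_j/\sqrt m$. For $m\ge m_0$, regularity gives $\|\Sigma-\Sigma_{-j}\|\le c_2$.

Let $\mathcal O_j$ be the event that some query direction of group $j$ satisfies $|\langle v,\Sigma_{-j}\rangle|\ge2c_2$. A cheap stage in a regular instance implies some $\mathcal O_j$. Define
$$\pi_j=\Pr\big(\mathcal O_j\mid\Pi,(\xi_l)_{l\ne j}\big).$$
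By a union bound, the probability that some $\mathcal O_j$ occurs while $\pi_j<1/(100m)$ is at most $0.01$.

For each $j$, draw $100m$ independent copies of $\xi_j$ from its law given $\Pi$. Let $\mathcal V$ contain all the query directions produced by these copies. By conditional independence, each copy yields a direction with $|\langle v,\Sigma_{-j}\rangle|\ge2c_2$ with conditional probability $\pi_j$.

Consequently, if the instance is regular and $\max_j\pi_j\ge1/(100m)$, then $\mathcal E$ has conditional probability at least $1/2$. By (17), this case has probability at most $0.02$. Adding the two bounds proves the lemma. ∎

### B. Proof of Theorem 2

Set
$$\lambda=\frac{40C_*\sqrt m\,\varepsilon}L,\qquad\mathcal L_i(x)=40\varepsilon\lambda\,F_i(x/\lambda),\qquad N=\Big\lfloor\frac K{(40C_*)^2\sqrt m}\Big\rfloor .$$
We use two choices of $m$:

- $m=1$, for server-driven algorithms;
- $m=\lfloor(G/(40C_*\varepsilon))^2\rfloor$, when $G\ge C\varepsilon$. In this case $m_0\le m\le h$.

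The hypotheses give $1\le N\le d/4$. By Lemma 5, every regular instance is admissible, and its gradient norm is at least $10\varepsilon$ wherever the third claim of that lemma applies. We express all queries in the unscaled coordinates.

Call the simulated run *exceptional* if some query with $\|x\|\le2\varrho$ is answered in a stage $t$ and has $|q_s|\ge1/4$ for some $s\ge t$. The run up to the opening of stage $s$ is determined by the variables drawn before $u_s'$. Given these variables, $u_s'$ is uniform on the unit sphere of a space of dimension at least $d/2$. Spherical concentration and a union bound give
$$\Pr(\text{exceptional})\le2NQ'\exp(-cd/N)\le0.01 .$$
Irregularity also has probability at most $0.01$. Unless the run is exceptional, Lemma 6 shows that the real and simulated runs agree until the simulation stops.

Suppose $\mathbb ET\le N(r+1)/40$ on every admissible instance. By Markov's inequality, on each such instance the algorithm stops within $N(r+1)/4$ rounds with gradient norm below $10\varepsilon$, with probability at least $0.8$.

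Such an output has $q_N\ge1$ and norm less than $\varrho$. In a non-exceptional run, it can occur only if all $N$ stages are opened. Every stage that is not cheap uses at least $r+1$ rounds. Thus, with probability at least $0.78$, the instance is regular and at least $3N/4$ stages are cheap.

Lemma 7 and Markov's inequality bound the same probability by $0.04$, a contradiction. Therefore some admissible instance satisfies
$$\mathbb ET>\frac{N(r+1)}{40}\ge\frac{cK}{\sqrt m}\Big(1+\frac{md}{nB}\Big).$$
The second choice of $m$ proves (a). Combining (a) with the choice $m=1$ proves (b). ∎
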